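# OPTIMAL ROBUST ESTIMATORS UNDER SELF-STANDARDIZED SENSITIVITY BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve Hampel's optimality problem for a $p$-dimensional parameter when the influence function is bounded in the metric of the estimator's own covariance matrix. In a regular model with a non-atomic distribution, and for every bound $\gamma\ge\sqrt p$, the attainable covariance matrices form a convex set, and so do their inverses. Every mean square error criterion has a minimizer, which we characterize by necessary and sufficient conditions. If the likelihood score puts no mass on hyperplanes, the minimizer is unique and is obtained from a finite-dimensional concave program. The smallest generalized variance is attained by an influence function whose variance, in every direction, is at most $p$ times that of any competitor satisfying the same bound. This factor is sharp. By contrast, for $p\ge2$ and $\gamma>\sqrt p$, the Krasker–Welsch estimator can be arbitrarily inefficient.

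Keywords: Robust estimation, Influence function, Self-standardized sensitivity, Convex duality.

## 1. Introduction

A robust estimator gives up some precision at the assumed model in return for protection against contamination. Hampel (1968) turned this exchange into an optimization problem: minimize the asymptotic variance subject to a bound on the influence function (IF). With several parameters, one metric must be chosen to measure the variance and another to measure the IF.

The problem is well understood when both metrics are fixed in advance. For a common metric, the solution is a likelihood score multiplied by a scalar weight [Krasker (1980), Hampel et al. (1986)], and Rieder (1994, Section 5.5) proved that the required Lagrange multipliers exist. Peracchi (1988, Proposition 1) allowed the two metrics to differ. Assuming that the multipliers exist, he showed that the solution applies a matrix weight to the score.

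For inference, the relevant size of a bias is its ratio to the standard error. This leads to the self-standardized sensitivity of Krasker and Welsch (1982) and Stahel (1981), which measures the IF in the metric of the estimator's own covariance matrix. Peracchi lists this metric among the possible choices, but his Lagrangean treats the metric as a constant. Once the metric moves with the estimator, the feasible set is no longer convex and that argument does not apply.

Much less is known about this problem. Krasker and Welsch derived their estimator from a necessary condition for having the smallest covariance matrix in a class of weighted regression estimators. Their estimator is admissible [Hampel et al. (1986, Section 4.3)]. However, Bickel (1984) found its optimality properties to be more limited than had been suggested, and Ruppert (1985) gave an example in which no smallest covariance matrix exists. The closest work to ours is Müller (1998), who studied the determinant criterion for robust tests in linear models and obtained simple solutions at D-optimal designs. We know of no earlier solution for a general model, under either a mean square error (MSE) or a determinant criterion.

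In this paper we give such a solution for non-atomic distributions and every possible bound $\gamma\ge\sqrt p$. The main step is to show that a convex relaxation of the problem is exact. The optimal IF has Peracchi's matrix-weighted form, but the matrix of the MSE criterion is replaced by a smaller matrix, determined by one additional equation. It is unique if the score puts no mass on hyperplanes. Our main result, Proposition 2, also covers fixed metrics. There it removes Peracchi's existence assumption for every bound above the minimal sensitivity, a modest extension of Rieder's result.

The solution has several consequences. The determinant criterion yields an IF that is within a factor $p$ of every competitor in every direction, and no smaller factor can be guaranteed. Now let $p\ge2$ and $\gamma>\sqrt p$. If the score puts no mass on hyperplanes and the maximum likelihood (ML) estimator violates the bound, then a smallest covariance matrix never exists, and a Krasker–Welsch estimator is optimal for only one MSE criterion, up to scale. In Gaussian regression with a suitable design, that estimator is arbitrarily inefficient.

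Section 2 describes the model. Section 3 identifies the attainable covariance matrices. Section 4 contains the main result, and Section 5 its consequences. Section 6 concludes. Proofs are collected in the Appendix.

We write $\|x\|$ for the Euclidean norm and $\|x\|_B=(x'Bx)^{1/2}$. The abbreviations p.d. and p.s.d. stand for symmetric positive definite and semi-definite, and $X\preceq Y$ means that $Y-X$ is p.s.d. For p.d. $S$, the conditions $xx'\preceq S$ and $x'S^{-1}x\le1$ are equivalent.

## 2. The statistical model and the class of estimators

The observations $z_1,\dots,z_N$ are independent and identically distributed. The assumed model $\{F_\theta\}$ has densities $f_\theta$, and $\theta$ ranges over an open set $\Theta\subset\mathbb R^p$. The model is regular: the map $\theta\mapsto f_\theta^{1/2}$ is continuously differentiable in $L^2$, with derivative $\tfrac12 s(\cdot,\theta)f_\theta^{1/2}$, and the information matrix $J=E_\theta ss'$ is p.d. In particular $E_\theta s=0$. Except in Proposition 4, $\theta$ is fixed and omitted from the notation.

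As in Peracchi (1988) and Rieder (1994), estimators are compared through their IFs. These form the set $\mathcal H$ of square integrable functions $\eta$, with values in $\mathbb R^p$, such that

$$E\eta=0,\qquad E\eta s'=I. \tag{1}$$

The asymptotic covariance matrix is $V(\eta)=E\eta\eta'\succeq J^{-1}$. The only element of $\mathcal H$ that is affine in $s$ is the IF of the ML estimator, $J^{-1}s$. The set $\mathcal H$ contains bounded functions: truncate $s$ at a high level, center it and renormalize.

We shall use two conditions.

ASSUMPTION 1: $F_\theta$ is non-atomic.

ASSUMPTION 2: $\Pr(v's=t)=0$ for every vector $v\ne0$ and every number $t$.

The second implies the first. Assumption 1 holds whenever one component of $z$ is continuously distributed. Assumption 2 holds, for example, in the Gaussian location-scale model, and in Gaussian regression with known variance when $\Pr(v'x=0)=0$ for all $v\neq0$.

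## 3. The sensitivity bound and the attainable covariance matrices

The sensitivity of $\eta$ in a fixed metric $B$ is $\operatorname{ess\,sup}\|\eta\|_B$. The self-standardized sensitivity is

$$\gamma_s(\eta)=\operatorname{ess\,sup}\|\eta\|_{V(\eta)^{-1}} .$$

It is the largest influence of an observation on any linear combination of the estimates, in units of the standard deviation of that combination. Since $E\,\eta'V(\eta)^{-1}\eta=p$, we always have $\gamma_s(\eta)\ge\sqrt p$.

Both kinds of bound are special cases of

$$\eta\eta'\preceq C+\kappa V(\eta)\quad\text{a.s.}, \tag{2}$$

where $C$ is p.s.d. and $\kappa\ge0$. The fixed-metric bound has $\kappa=0$ and $C=\gamma^2B^{-1}$. The self-standardized bound $\gamma_s(\eta)\le\gamma$ has $C=0$ and $\kappa=\gamma^2$. We call $\eta\in\mathcal H$ *feasible* if it satisfies (2), and we consider two cases:

- **(F)** $\kappa=0$, $C$ is p.d., and some $\eta\in\mathcal H$ has $\operatorname{ess\,sup}\eta'C^{-1}\eta<1$.
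- **(S)** $\kappa\ge p$, $C$ is any p.s.d. matrix, and Assumption 1 holds.

In case (S) the feasible set need not be convex. For instance, when $p=\kappa=1$ and $C=0$, feasibility means that $|\eta|$ is constant. We therefore treat the covariance matrix as a separate unknown, and require only that

$$\eta\in\mathcal H,\qquad E\eta\eta'\preceq V,\qquad \eta\eta'\preceq C+\kappa V\ \text{ a.s.} \tag{3}$$

These constraints are jointly convex in $(\eta,V)$. Let $\mathcal V$ be the set of symmetric matrices $V$ for which (3) holds with some $\eta$. It may seem that (3) weakens the bound by allowing the variance to be overstated. In fact nothing is gained in this way.

PROPOSITION 1: *In case (S):*

*(i) $\mathcal V=\{V(\eta):\eta\text{ feasible}\}$, and this set is non-empty, closed and convex.*

*(ii) If $C=0$, the set $\{V^{-1}:V\in\mathcal V\}$ is also convex.*

The proof of (i) supplies the missing variance by moving values of $\eta$ to the endpoints of chords of the bounding ellipsoid. The condition $\kappa\ge p$ ensures that there is enough room to do so.

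Assumption 1 cannot simply be dropped. In the Bernoulli model with $\theta\ne1/2$, the only element of $\mathcal H$ has $\gamma_s>1$. For discrete models the assumption can be restored by appending an independent uniform variable to each observation, that is, by allowing randomized estimators.

## 4. Optimal robust estimators

Given a p.d. matrix $Q$, the problem is

$$\text{minimize }\operatorname{tr}QV(\eta)\ \text{ over all feasible }\eta. \tag{4}$$

Our main result is the following.

PROPOSITION 2: *Suppose that (F) or (S) holds.*

*(i) Problem (4) has a solution.*

*(ii) Let $\tilde\eta$ be feasible, and put $\tilde V=V(\tilde\eta)$ and $S=C+\kappa\tilde V$. Then $\tilde\eta$ solves (4) if and only if there are a p.s.d. matrix $\Lambda$, a matrix $A$, a vector $a$ and an integrable function $\mu(z)\ge0$ such that*

$$(\Lambda+\mu S^{-1})\,\tilde\eta=As-a\quad\text{a.s.}, \tag{5}$$

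$$\mu\,(1-\tilde\eta'S^{-1}\tilde\eta)=0\quad\text{a.s.}, \tag{6}$$

$$\Lambda+\kappa\,S^{-1}E[\mu\tilde\eta\tilde\eta']\,S^{-1}=Q. \tag{7}$$

*If $C=0$, these conditions imply $A=Q\tilde V$.*

*(iii) In case (F), and in case (S) under Assumption 2, the solution is a.s. unique and*

$$\tilde\eta(z)=[\Lambda+\mu(z)S^{-1}]^{-1}[As(z)-a]. \tag{8}$$

*Moreover $\Lambda$ is then p.d., except possibly when $C=0$ and $\kappa=p$.*

When $\Lambda$ is p.d., $\mu(z)$ is the smallest non-negative number for which the right side of (8) lies in the ellipsoid $\{\xi:\xi'S^{-1}\xi\le1\}$.

If $\kappa=0$, then (7) gives $\Lambda=Q$, and (8) is the score function of Peracchi's Proposition 1. The sufficiency part of (ii) does not use the strict inequality in (F), so it contains that proposition. If $\kappa>0$, an increase in variance also relaxes the sensitivity bound. Equation (7) deducts the value of this relaxation from $Q$. This term is lost if one substitutes $B=\tilde V^{-1}$ into the fixed-metric solution.

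In the self-standardized case there is no need to solve (5)–(7) by a fixed-point search. For p.s.d. $L$, define

$$\rho_L(y)=\max_{\|\xi\|\le\gamma}\,(2\xi'y-\xi'L\xi), \tag{9}$$

which is jointly convex in $(L,y)$. We take $Q=I$. The general case follows on replacing $s$ by $Q^{-1/2}s$ and $\eta$ by $Q^{1/2}\eta$.

PROPOSITION 3: *Let $C=0$, $\kappa=\gamma^2\ge p$ and $Q=I$, and let Assumption 1 hold. The minimum in (4) equals the maximum of the concave function*

$$3\operatorname{tr}Y^{2/3}-\operatorname{tr}L-E\rho_L(Ys-b) \tag{10}$$

*over p.s.d. matrices $Y,L$ and vectors $b$. The maximum is attained. The optimal covariance matrix $\tilde V$ is unique, and every maximizer has $Y=\tilde V^{3/2}$. Under Assumption 2, for every maximizer, $\tilde\eta(z)=Y^{1/3}\xi(z)$, where $\xi(z)$ is the a.s. unique point attaining (9) at $y=Ys(z)-b$.*

We next show that the optimal IF belongs to an estimator, given a preliminary one. The one-step construction with Le Cam's discretization is standard [Rieder (1994, Section 6.4), Kohl, Ruckdeschel and Rieder (2010)]. What needs proof is that our solution is continuous in $\theta$.

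PROPOSITION 4: *Let $\kappa$ be constant and $Q,C$ continuous in $\theta$, and let the conditions of Proposition 2(iii) hold at every $\theta$. Let $\tilde\eta_\theta$ be a version of the solution that satisfies (2) for all $z$. Suppose that the observations have distribution $(1-rN^{-1/2})F_\theta+rN^{-1/2}G_N$, where $r\ge0$ and the $G_N$ are arbitrary distributions. Let $\bar\theta_N$ be an $N^{1/2}$-consistent estimator with values in $\Theta\cap N^{-1/2}\mathbb Z^p$, and put*

$$\tilde\theta_N=\bar\theta_N+N^{-1}\textstyle\sum_n\tilde\eta_{\bar\theta_N}(z_n).$$

*Then $N^{1/2}(\tilde\theta_N-\theta)-b_N$ converges in distribution to $\mathcal N(0,\tilde V)$, where $b_N=r\int\tilde\eta_{\bar\theta_N}\,dG_N$ satisfies $\|b_N\|_{S^{-1}}\le r+o_p(1)$. If $r=0$, then $\tilde\theta_N$ is asymptotically linear with IF $\tilde\eta_\theta$.*

## 5. Some extensions and consequences

Throughout this Section, $C=0$ and $\kappa=\gamma^2$.

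In case (S) the set $\mathcal V$ is convex. Hence a minimizer of any differentiable criterion with a p.d. gradient also solves (4), with $Q$ equal to the gradient at the minimizer. The determinant is of special interest, because its minimizer is equivariant under reparameterization. Proposition 1(ii) allows us to use the argument of the equivalence theorem of Kiefer and Wolfowitz (1960) for experimental designs.

PROPOSITION 5: *Let $\gamma\ge\sqrt p$ and let Assumption 1 hold.*

*(i) The determinant has a unique minimizer $V_D$ over $\mathcal V$. A feasible $\tilde\eta$ has $\tilde V=V_D$ if and only if it solves (4) with $Q=\tilde V^{-1}$.*

*(ii) Every $V\in\mathcal V$ satisfies $\operatorname{tr}V_DV^{-1}\le p$, and hence $V_D\preceq pV$.*

*(iii) For every $p$, every $\gamma\ge\sqrt p$ and every $c<p$, there is a Gaussian regression model in which no $V_0\in\mathcal V$ satisfies $V_0\preceq cV$ for all $V\in\mathcal V$.*

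*(iv) If $3\operatorname{tr}Y^{2/3}$ is replaced by $2\log\det Y+2p$ in (10), the maximum equals $\log\det V_D$, and every maximizer has $Y=V_D^{1/2}$. Under Assumption 2, the optimal IF is $Y\xi(z)$.*

The matrix $V_D$ is continuous in $\theta$ when Assumption 2 holds at every $\theta$, as shown in the Appendix. Proposition 4 then applies with $Q=V_D^{-1}$.

We now turn to the usual solution. A *Krasker–Welsch IF* is an element of $\mathcal H$ of the form

$$\eta=w\,(A_0s-a_0),\qquad w=\min\{1,\ \gamma/\|A_0s-a_0\|_{V^{-1}}\},\qquad V=V(\eta). \tag{11}$$

Such a function is feasible. The next result shows that, among all IFs, the failure found by Ruppert (1985) in an example is the general rule.

PROPOSITION 6: *Let $p\ge2$ and $\gamma>\sqrt p$. Suppose that Assumption 2 holds and that $J^{-1}s$ is not feasible.*

*(i) No feasible IF solves (4) for every $Q$. In particular, $\mathcal V$ has no smallest element.*

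*(ii) A Krasker–Welsch IF solves (4) if and only if $Q$ is a positive multiple of $V^{-1}A_0V^{-1}$. It minimizes the determinant if and only if $A_0$ is proportional to $V$.*

The resulting loss has no finite bound, even for invariant criteria. In regression with symmetric errors, the Krasker–Welsch estimator is defined with $a_0=0$.

PROPOSITION 7: *Let $p\ge2$, $\gamma>\sqrt p$ and $\varepsilon>0$. There is a Gaussian regression model with exactly one Krasker–Welsch IF having $a_0=0$, and with the following property. The covariance matrix $V$ of this IF is diagonal, and another feasible IF has a diagonal covariance matrix $V^*$ such that*

$$V^*_{11}\le(1+\varepsilon)V_{11},\qquad V^*_{jj}\le\varepsilon V_{jj}\quad(j\ge2),\qquad \operatorname{tr}JV^*\le\varepsilon\operatorname{tr}JV .$$

An arbitrarily small sacrifice on one coefficient can thus buy an arbitrarily large gain on all the others. By Proposition 5(ii), this cannot happen to the determinant-optimal IF.

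## 6. Final remarks

Self-standardization makes the set of feasible IFs non-convex, but for non-atomic distributions it leaves the set of their covariance matrices convex. The choice of an estimator then resembles the choice of an experimental design. When no MSE criterion is suggested by the application, Proposition 5 gives a reason to use the determinant.

Our results are asymptotic and concern infinitesimal contamination. They do not cover mixed bounds with $0<\kappa<p$, where the relaxation can fail, or non-randomized estimators in discrete models under case (S). Proposition 7 is a worst-case statement, and the size of the gain in the models used in practice remains to be measured.

## Appendix

PROOF OF PROPOSITION 1: (i) The pairs satisfying (3) form a convex and norm-closed set, which is therefore weakly closed. If $V$ stays bounded, $\eta$ stays bounded in $L^2$. Weak compactness then shows that $\mathcal V$ is closed. It is clearly convex. A bounded $\eta\in\mathcal H$ and a large multiple of $I$ satisfy (3), so $\mathcal V$ is not empty. It contains $V(\eta)$ for every feasible $\eta$.

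Conversely, let $(\eta,V)$ satisfy (3). Put $U=E\eta\eta'$, $S=C+\kappa V$ and $\varphi=S^{-1/2}\eta$. We may assume that $\|\varphi\|\le1$ everywhere. Write the spectral decomposition

$$D=S^{-1/2}(V-U)S^{-1/2}=\textstyle\sum_j d_je_je_j',\qquad d_j\ge0,$$

and put $m=E(1-\|\varphi\|^2)=1-\operatorname{tr}S^{-1}U$. Since $\operatorname{tr}S^{-1}V\le p/\kappa\le1$, we have $\operatorname{tr}D\le m$. If $D=0$ there is nothing to prove, so assume $D\ne0$. Then $m>0$.

For each $z$ and $j$, let $t_j^-\le0\le t_j^+$ be the roots of $\|\varphi+te_j\|^2=1$. The distribution on $\{t_j^-,t_j^+\}$ with mean zero has variance $-t_j^-t_j^+=1-\|\varphi\|^2$. With probability $d_j/m$, move $\varphi(z)$ in the direction $e_j$ by an amount drawn from this distribution. With the remaining probability, leave it unchanged. This defines finitely many measurable functions $\varphi_k$ with $\|\varphi_k\|\le1$, and probabilities $\pi_k(z)$, such that

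$$\textstyle\sum_k\pi_k\varphi_k=\varphi,\qquad \sum_k\pi_k\varphi_k\varphi_k'=\varphi\varphi'+(1-\|\varphi\|^2)D/m .$$

The expectation of the last expression is $S^{-1/2}VS^{-1/2}$.

We remove the randomization by the theorem of Dvoretzky, Wald and Wolfowitz (1951). It states that, for a non-atomic $F$, finitely many measurable $\pi_k\ge0$ summing to one, and an integrable vector function $g$, there is a measurable partition $\{Z_k\}$ with $\int_{Z_k}g\,dF=\int\pi_kg\,dF$ for all $k$. Let $g$ list the entries of all the functions $\varphi_k$, $\varphi_ks'$ and $\varphi_k\varphi_k'$, and put $\eta^*=S^{1/2}\varphi_k$ on $Z_k$. Then $\eta^*\in\mathcal H$, $V(\eta^*)=V$ and $\eta^*\eta^{*\prime}\preceq S$.

(ii) Let $(\eta_i,V_i)$, $i=1,2$, satisfy (3), and let $t_1,t_2\ge0$ sum to one. Put

$$P=\textstyle\sum_it_iV_i^{-1},\qquad \eta=P^{-1}\sum_it_iV_i^{-1}\eta_i\in\mathcal H .$$

For a vector $\ell$, let $\ell_i=V_i^{-1}P^{-1}\ell$. Then

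$$(\ell'\eta)^2\le\textstyle\sum_it_i(\ell_i'\eta_i)^2,\qquad \sum_it_i\,\ell_i'V_i\ell_i=\ell'P^{-1}\ell .$$

Hence $E\eta\eta'\preceq P^{-1}$ and $\eta\eta'\preceq\kappa P^{-1}$ a.s., so $P^{-1}\in\mathcal V$. ∎

PROOF OF PROPOSITION 2: Let (R) be the problem of minimizing $\operatorname{tr}QV$ subject to (3).

*Step 1: existence.* The set $\mathcal V$ is non-empty and closed, in case (F) by the same argument as above. It consists of p.d. matrices, so (R) has a solution. In case (F), a solution must have $V=E\eta\eta'$, and so it solves (4). In case (S), Proposition 1 provides a feasible IF with the optimal $V$. This proves (i). It also shows that every solution of (4), paired with its covariance matrix, solves (R).

*Step 2: necessity.* Call a pair *strict* if it satisfies (3) with slack $\epsilon I$ in both inequalities, for some $\epsilon>0$. A strict pair $(\eta_0,V_0)$ exists. In case (F), take the function in the hypothesis. In case (S), take any bounded element of $\mathcal H$. In both cases let $V_0$ be a large multiple of $I$.

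For a vector $c$, a matrix $K$ and symmetric matrices $X_1,X_2$, let $g(c,K,X_1,X_2)$ be the infimum of $\operatorname{tr}QV$ over square integrable $\eta$ and symmetric $V$ such that

$$E\eta=c,\quad E\eta s'=I+K,\quad E\eta\eta'\preceq V+X_1,\quad \eta\eta'\preceq C+\kappa V+X_2\ \text{ a.s.}$$

The function $g$ is convex and is at least $-\operatorname{tr}QX_1$. It is finite near the origin, because $(\eta_0+c+K\eta_0,V_0)$ satisfies the constraints there. It therefore has a subgradient at the origin [Rockafellar (1970, Theorem 23.4)], which we write as $(-2a,2A,-\Lambda,-\Gamma)$. Since $g$ is non-increasing in $X_1$ and $X_2$, the matrices $\Lambda$ and $\Gamma$ are p.s.d.

Let $\mathcal D$ be the set of pairs $(\eta,S_1)$, with $S_1$ symmetric, such that $\eta\eta'\preceq S_1$ a.s. On $\mathcal D$ define

$$\mathcal L(\eta,S_1)=E[\eta'\Lambda\eta-2\eta'(As-a)]+2\operatorname{tr}A+\operatorname{tr}\Gamma(S_1-C).$$

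For any such pair and any symmetric $V$, apply the subgradient inequality at

$$c=E\eta,\quad K=E\eta s'-I,\quad X_1=E\eta\eta'-V,\quad X_2=S_1-C-\kappa V.$$

This gives

$$\operatorname{tr}(Q-\Lambda-\kappa\Gamma)V+\mathcal L(\eta,S_1)\ge g(0).$$

Since $V$ is arbitrary, $Q=\Lambda+\kappa\Gamma$, and $\mathcal L\ge g(0)$ on $\mathcal D$.

Now let $(\tilde\eta,\tilde V)$ be any solution of (R). Put $U=E\tilde\eta\tilde\eta'$ and $S=C+\kappa\tilde V$, which is p.d. By (1), $\mathcal L(\tilde\eta,S)=g(0)-\operatorname{tr}\Lambda(\tilde V-U)$. Therefore $(\tilde\eta,S)$ minimizes $\mathcal L$ over $\mathcal D$, and

$$\operatorname{tr}\Lambda(\tilde V-U)=0. \tag{12}$$

First hold $S$ fixed. For almost every $z$, the point $\tilde\eta(z)$ minimizes $\xi'\Lambda\xi-2\xi'(As(z)-a)$ over the ellipsoid $\xi'S^{-1}\xi\le1$. Otherwise, some point in a countable dense subset of the ellipsoid would do better on a set of positive probability, and substituting it there would lower $\mathcal L$. The Kuhn–Tucker conditions for this finite-dimensional problem are (5) and (6). They give $\mu=\tilde\eta'(As-a-\Lambda\tilde\eta)$, so $\mu$ is measurable and integrable. Multiplying (5) on the right by $\tilde\eta'$ and taking expectations,

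$$A=\Lambda U+S^{-1}E[\mu\tilde\eta\tilde\eta']. \tag{13}$$

Next, $(T\tilde\eta,TST')\in\mathcal D$ for every square matrix $T$, and

$$\mathcal L(T\tilde\eta,TST')=\operatorname{tr}T'\Lambda TU-2\operatorname{tr}T'A+\operatorname{tr}T'\Gamma TS+\text{constant}.$$

The gradient vanishes at $T=I$, so $A=\Lambda U+\Gamma S$. Comparison with (13) gives

$$\Gamma=S^{-1}E[\mu\tilde\eta\tilde\eta']S^{-1}, \tag{14}$$

and hence (7). If $C=0$ and $U=\tilde V$, then (7) and (13) give $A=Q\tilde V$.

*Step 3: sufficiency.* Let a feasible $\tilde\eta$ satisfy (5)–(7), and define $\Gamma$ by (14). Let $(\eta,V)$ satisfy (3), and put $\xi=S^{-1}\tilde\eta$. Then

$$2\xi'\eta\le1+(\xi'\eta)^2\le1+\xi'(C+\kappa V)\xi .$$

Where $\mu>0$ we have $\xi'\tilde\eta=\xi'S\xi=1$. Consequently

$$2E\,\mu\,\xi'(\eta-\tilde\eta)\le\kappa\operatorname{tr}\Gamma(V-\tilde V).$$

By (1), $E(\eta-\tilde\eta)'(As-a)=0$. Using the convexity of $\eta'\Lambda\eta$ and then (5),

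$$\operatorname{tr}\Lambda(V-\tilde V)\ge2E(\eta-\tilde\eta)'\Lambda\tilde\eta=-2E\,\mu\,\xi'(\eta-\tilde\eta)\ge-\kappa\operatorname{tr}\Gamma(V-\tilde V).$$

By (7), $\operatorname{tr}Q(V-\tilde V)\ge0$. This completes the proof of (ii).

*Step 4: uniqueness.* Assume the conditions of (iii). Take any solution of (R), with any multipliers satisfying (5)–(7) and (12), and define $\Gamma$ by (14). If $\Lambda$ is p.d., as it is in case (F), then (12) gives $U=\tilde V$.

Otherwise we are in case (S), and $\Lambda v=0$ for some $v\ne0$. By (13) and (7),

$$A'v=S\Gamma v=SQv/\kappa\ne0 .$$

By (5) and Assumption 2, $\mu\,v'S^{-1}\tilde\eta=v'(As-a)\ne0$ a.s. Thus $\mu>0$ a.s., and (6) gives

$$1=\operatorname{tr}S^{-1}U\le\operatorname{tr}S^{-1}\tilde V=(p-\operatorname{tr}S^{-1}C)/\kappa\le1 .$$

Hence $U=\tilde V$, $C=0$ and $\kappa=p$.

In either case $\Lambda+\mu S^{-1}$ is a.s. invertible, which gives (8). We have also shown that every solution of (R) has $\tilde V=E\tilde\eta\tilde\eta'$. If $\eta_1$ and $\eta_2$ solve (4), the average of the two corresponding pairs solves (R). Therefore

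$$V\big(\tfrac12(\eta_1+\eta_2)\big)=\tfrac12V(\eta_1)+\tfrac12V(\eta_2),$$

which forces $\eta_1=\eta_2$ a.s. ∎

PROOF OF PROPOSITION 3: Concavity follows from that of $Y\mapsto\operatorname{tr}Y^{2/3}$ and the convexity of (9). Let $\eta$ be feasible, with covariance matrix $V$, and put $X=V^{-1/2}$ and $\varphi=X\eta$. Then $\|\varphi\|\le\gamma$, $E\varphi=0$, $E\varphi\varphi'=I$ and $E\varphi s'=X$. Hence

$$E\rho_L(Ys-b)\ge2\operatorname{tr}XY-\operatorname{tr}L, \tag{15}$$

with equality if and only if $\varphi(z)$ attains (9) a.s.

Work in an orthonormal basis in which $X$ is diagonal, with entries $x_i$. By the arithmetic-geometric mean inequality and then Jensen's inequality,

$$\operatorname{tr}V+2\operatorname{tr}XY=\textstyle\sum_i(x_i^{-2}+2x_iY_{ii})\ge3\sum_iY_{ii}^{2/3}\ge3\operatorname{tr}Y^{2/3}. \tag{16}$$

Equality holds if and only if $Y$ is diagonal with $Y_{ii}=x_i^{-3}$, that is, $Y=V^{3/2}$. Together, (15) and (16) show that (10) is at most $\operatorname{tr}V$.

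For a solution $\tilde\eta$ of (4), Proposition 2 gives $A=\tilde V$. Put $Y=\tilde V^{3/2}$, $L=\tilde V^{1/2}\Lambda\tilde V^{1/2}$ and $b=\tilde V^{1/2}a$. Multiplying (5) by $\tilde V^{1/2}$ gives

$$(L+\mu\gamma^{-2}I)\,\varphi=Ys-b .$$

With (6), this says that $\varphi(z)$ attains (9). Thus (15) and (16) are equalities, and the two optimal values coincide.

It follows that (15) and (16) are equalities for every maximizer of (10) and every solution of (4). Hence $Y=\tilde V^{3/2}$, the matrix $\tilde V$ is unique, and $Y^{-1/3}\tilde\eta(z)$ attains (9) a.s.

If $L$ is p.d., the point attaining (9) is unique by strict concavity. If $Lv=0$ with $v\neq0$, Assumption 2 gives $v'(Ys-b)\ne0$ a.s. All points attaining (9) then lie on the sphere $\|\xi\|=\gamma$. They form a convex set, so there is only one. ∎

PROOF OF PROPOSITION 4: Let $\theta_k\to\theta$, and use the subscript $k$ for objects evaluated at $\theta_k$. Regularity implies that $f_k\to f$ and $s_kf_k\to sf$ in $L^1$. For uniformly bounded functions $g_k$, therefore,

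$$E_kg_k-Eg_k\to0,\qquad E_kg_ks_k'-Eg_ks'\to0. \tag{17}$$

Mixing the optimal pair at $\theta$ with a strict pair gives strict pairs $(\eta,V)$ whose value is arbitrarily close to the optimum. We may assume that they satisfy the pointwise inequality, with its slack, for all $z$. For large $k$, the function $(E_k\eta s_k')^{-1}(\eta-E_k\eta)$ belongs to $\mathcal H_k$, and it converges uniformly to $\eta$. Paired with $V$, it satisfies (3) at $\theta_k$ for large $k$. Hence

$$\limsup\operatorname{tr}Q_k\tilde V_k\le\operatorname{tr}Q\tilde V .$$

In particular, $\tilde V_k$ and $\tilde\eta_k$ are uniformly bounded for large $k$.

Take a subsequence along which $\tilde V_k\to V^*$ and $\tilde\eta_k\to\eta^*$ weakly in $L^2(F_\theta)$. By (17), $\eta^*\in\mathcal H$ and $E\tilde\eta_k\tilde\eta_k'\to V^*$. Convex closed constraints are preserved under weak limits, so $(\eta^*,V^*)$ satisfies (3) and solves (R). By Step 4 above, $\eta^*=\tilde\eta_\theta$ and $V^*=\tilde V$. The $L^2$ norms converge as well. Thus, along the whole sequence, $\tilde V_k\to\tilde V$ and $\tilde\eta_k\to\tilde\eta_\theta$ in $L^2(F_\theta)$.

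Now let $\theta_N=\theta+N^{-1/2}h_N$ be non-random, with $h_N$ bounded. In $L^1$,

$$f_{\theta_N}=f+N^{-1/2}h_N's\,f+o(N^{-1/2}).$$

Since $E_{\theta_N}\tilde\eta_{\theta_N}=0$ and $E\tilde\eta_{\theta_N}s'\to I$, it follows that $N^{1/2}E\tilde\eta_{\theta_N}=-h_N+o(1)$.

Let $E^*$ denote expectation under the contaminated distribution. Boundedness and $L^2$ continuity give $E^*\|\tilde\eta_{\theta_N}-\tilde\eta_\theta\|^2\to0$. By Chebyshev's inequality,

$$h_N+N^{-1/2}\textstyle\sum_n\tilde\eta_{\theta_N}(z_n)=N^{-1/2}\sum_n[\tilde\eta_\theta(z_n)-E^*\tilde\eta_\theta]+r\int\tilde\eta_{\theta_N}dG_N+o_p(1).$$

For each $M$, the number of grid points within $MN^{-1/2}$ of $\theta$ is bounded in $N$. The expansion therefore remains valid with $\bar\theta_N$ in place of $\theta_N$. The first term on the right tends to $\mathcal N(0,\tilde V)$ by Lindeberg's theorem. The bound on $b_N$ follows from (2) at $\bar\theta_N$ and the continuity of $S$. ∎

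A FAMILY OF EXAMPLES: Propositions 5(iii) and 7 use the regression model $y=x'\theta+u$, where $u$ is standard normal and independent of $x$. Here $s=ux$, and Assumption 1 holds. Put $m=E|u|$ and let $0<\delta\le\gamma^{-2}$.

With probability $\delta$, let $x=(\pm R_1,\dots,\pm R_p)'$, where $R_j>0$ and the signs are independent and fair. Call this event $\Omega$. Otherwise, let $x$ be $\tau_j$ times the $j$-th coordinate vector, with $j$ uniform on $\{1,\dots,p\}$.

For positive $t_j$ with $\sum_j t_j^2=1$, define $\varphi_j=\gamma t_j\operatorname{sign}(s_j)1_\Omega$. Then $E\varphi=0$, $\|\varphi\|\le\gamma$ and $E\varphi\varphi'\preceq I$. Moreover $E\varphi s'$ is the diagonal matrix $M_t$ with entries $\delta\gamma m\,t_jR_j$. The pair $(M_t^{-1}\varphi,M_t^{-2})$ satisfies (3). By Proposition 1,

$$V_t=\operatorname{diag}\{(\delta\gamma m\,t_jR_j)^{-2}\} \tag{18}$$

is the covariance matrix of a feasible IF.

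PROOF OF PROPOSITION 5: (i), (ii) The set $\mathcal V$ is closed and its elements satisfy $V\succeq J^{-1}$. The sublevel sets of the determinant in $\mathcal V$ are therefore compact, and a minimizer exists. The function $\log\det$ is strictly concave on the convex set of inverses. Hence the minimizer is unique, and $\tilde V=V_D$ if and only if

$$\operatorname{tr}\tilde VV^{-1}\le p\quad\text{for all }V\in\mathcal V. \tag{19}$$

The eigenvalues of $V_DV^{-1}$ are positive, so (19) gives (ii).

Since $(\operatorname{tr}\tilde V^{-1}V)(\operatorname{tr}\tilde VV^{-1})\ge p^2$, condition (19) implies that $\tilde V$ minimizes $\operatorname{tr}\tilde V^{-1}V$ over $\mathcal V$. Conversely, suppose that it does. The path $[(1-t)\tilde V^{-1}+tV^{-1}]^{-1}$, $0\le t\le1$, lies in $\mathcal V$. The derivative of the criterion along this path at $t=0$ is $p-\operatorname{tr}\tilde VV^{-1}$, which must be non-negative. This is (19).

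(iii) In the example, take $R_j=1$, $\tau_j=0$ and $\delta=\gamma^{-2}$. If $\eta$ is feasible with covariance matrix $V_0$, then

$$\operatorname{tr}V_0^{-1/2}=E\,s'V_0^{-1/2}\eta\le\gamma E\|s\|=\delta\gamma m\sqrt p .$$

By Jensen's inequality,

$$\operatorname{tr}V_0\ge p^3/(\operatorname{tr}V_0^{-1/2})^2\ge p^2(\delta\gamma m)^{-2}.$$

Some diagonal entry of $V_0$, say the $j$-th, is thus at least $p(\delta\gamma m)^{-2}$. The corresponding entry of (18) tends to $(\delta\gamma m)^{-2}$ as $t_j\to1$.

(iv) Repeat the proof of Proposition 3 with (16) replaced by

$$\log\det V+2\operatorname{tr}XY\ge\textstyle\sum_i(2\log Y_{ii}+2)\ge2\log\det Y+2p .$$

This follows from $\log t\le t-1$ and Hadamard's inequality, and equality holds if and only if $Y=V^{1/2}$. By (i) and Proposition 2, an optimal IF satisfies (5) with $A=I$. Multiplying (5) by $V_D^{1/2}$ gives equality in (15) at $Y=V_D^{1/2}$.

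Finally, we verify the continuity of $V_D$. The first part of the proof of Proposition 4, applied to the determinant, gives $\limsup\det V_D(\theta_k)\le\det V_D(\theta)$. The sequence $V_D(\theta_k)$ is bounded, because $V_D(\theta_k)\succeq J_k^{-1}$. Its limit points belong to $\mathcal V$ by the same weak compactness argument. By uniqueness, they all equal $V_D(\theta)$. ∎

PROOF OF PROPOSITION 6: For a feasible $\eta$, the event $Z_0=\{\|\eta\|_{V(\eta)^{-1}}<\gamma\}$ has positive probability, since $\gamma^2>p$. Any multiplier $\mu$ vanishes a.s. on $Z_0$. By Assumption 2, two affine functions of $s$ that agree a.s. on $Z_0$ are identical. By Proposition 2, any multiplier $\Lambda$ is p.d.

(i) Suppose that $\tilde\eta$ solves (4) for every $Q$, with multipliers $\Lambda_Q$, $a_Q$ and $\mu_Q$. On $Z_0$ it equals $\zeta=\Lambda_Q^{-1}(Q\tilde Vs-a_Q)$, so this affine function does not depend on $Q$. Hence $\Lambda_Q=QT$ for a fixed matrix $T$. Since $QT$ is p.d. for every p.d. $Q$, the matrix $T$ is symmetric and commutes with every such $Q$. Thus $T=tI$ with $t>0$.

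Equation (5) now reads

$$tQ(\zeta-\tilde\eta)=\mu_QS^{-1}\tilde\eta .$$

Comparing this with the same equation for $Q=I$, we see that $\zeta-\tilde\eta$ is a.s. either zero or an eigenvector of $Q$. For $p\ge2$ there are two p.d. matrices without a common eigenvector. Hence $\tilde\eta=\zeta$ a.s., and so $\tilde\eta=J^{-1}s$, which is not feasible.

(ii) Put $\zeta=A_0s-a_0$ and $S=\gamma^2V$. By (1), $A_0=E\zeta\eta'=E[\eta\eta'/w]$, which is p.d. Conditions (5) and (6) hold with

$$\Lambda=S^{-1},\quad \mu=1/w-1,\quad A=S^{-1}A_0,\quad a=S^{-1}a_0 .$$

The left side of (7) is then

$$\gamma^2S^{-1}E[\eta\eta'/w]S^{-1}=\gamma^{-2}V^{-1}A_0V^{-1}.$$

So $\eta$ is optimal for this $Q$ and for its positive multiples.

Conversely, let $\eta$ be optimal for $Q$, with multipliers $\Lambda,A,a,\mu$. On $Z_0$ we have $\eta=\zeta$, so $As-a=\Lambda\zeta$ identically. The event $\{w<1\}$ has positive probability, since $\eta\ne J^{-1}s$. On this event, (5) becomes

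$$(1-w)S\Lambda\zeta=w\mu\zeta ,$$

so $\zeta$ is an eigenvector of $S\Lambda$. Because $A_0$ is nonsingular, Assumption 2 implies that $\zeta$ lies in any given proper subspace with probability zero. One of the finitely many eigenspaces must therefore be $\mathbb R^p$, and $\Lambda=tS^{-1}$ with $t>0$. Then $QV=A=tS^{-1}A_0$, as required. The last assertion follows from Proposition 5(i). ∎

PROOF OF PROPOSITION 7: In the example, fix $\delta>0$ with $\delta\gamma^2<1$ and $(1-\delta)\gamma^2>p$. Take $R_1=R$ and $R_j=R^{1/2}$ for $j\ge2$. Put $w=\min\{1,\gamma/\|s\|\}$ and $\varphi=ws$. By symmetry, $E\varphi=0$, and both $E\varphi\varphi'$ and $M=E\varphi s'$ are diagonal. We have

$$E\varphi_j^2=E[\varphi_j^21_\Omega]+p^{-1}(1-\delta)\,E\min\{\tau_j^2u^2,\gamma^2\}.$$

The first term is less than one and does not depend on the $\tau_j$. The second increases continuously with $\tau_j$, from zero to a limit greater than one. We can therefore choose the $\tau_j$ so that $E\varphi\varphi'=I$. They are bounded by a constant $\bar\tau$ that does not depend on $R$. Then $M^{-1}\varphi$ is a Krasker–Welsch IF, with $A_0=M^{-1}$, $a_0=0$ and $V=M^{-2}$.

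On $\Omega$ we have $\|s\|\ge|u|R$, so $ws_j^2\le\gamma|u|R_j^2/R$. Hence

$$M_{11}\le\bar\tau^2+\delta\gamma mR,\qquad M_{jj}\le\bar\tau^2+\delta\gamma m\quad(j\ge2).$$

Let $V^*=V_t$ be given by (18), with $t$ fixed and $t_1^{-2}<1+\varepsilon$. As $R\to\infty$,

$$\limsup V^*_{11}/V_{11}\le t_1^{-2},\qquad V^*_{jj}/V_{jj}=O(1/R)\quad(j\ge2).$$

The matrix $J$ is diagonal, with $\delta R_j^2\le J_{jj}\le\bar\tau^2+\delta R_j^2$. Thus $\operatorname{tr}JV^*$ stays bounded while $\operatorname{tr}JV\to\infty$. All the required inequalities hold for large $R$.

Uniqueness follows by the usual argument for M-estimators of scatter [Maronna (1976)]. For any solution of (11) with $a_0=0$, the matrix $\Sigma=A_0^{-1}V(A_0')^{-1}$ satisfies

$$\Sigma=E\,w^2ss',\qquad w=\min\{1,\gamma/\|s\|_{\Sigma^{-1}}\}.$$

Consider two solutions $\Sigma_1,\Sigma_2$, with weights $w_1,w_2$. Let $\lambda$ be the smallest number such that $\Sigma_2\preceq\lambda\Sigma_1$, and choose $v\ne0$ with $v'\Sigma_2v=\lambda v'\Sigma_1v$. If $\lambda>1$, then $w_2^2\le\lambda w_1^2$, with strict inequality where $w_1=1$. The event $\{w_1=1,\ v's\ne0\}$ has positive probability, since $u$ can be arbitrarily small. This gives $v'\Sigma_2v<\lambda v'\Sigma_1v$, a contradiction. So $\Sigma_2\preceq\Sigma_1$, and by symmetry the two are equal. The weights therefore coincide, and they determine $A_0=(Ewss')^{-1}$. ∎

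## References

Bickel, P.J. (1984), "Robust regression based on infinitesimal neighbourhoods", *Annals of Statistics*, 12, 1349-1368.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951), "Relations among certain ranges of vector measures", *Pacific Journal of Mathematics*, 1, 59-74.

Hampel, F.R. (1968), Contributions to the Theory of Robust Estimation, Ph.D. Thesis, University of California, Berkeley.

Hampel, F.R., Ronchetti, E.M., Rousseeuw, P.J. and Stahel, W.A. (1986), *Robust Statistics: The Approach Based on Influence Functions*, Wiley, New York.

Kiefer, J. and Wolfowitz, J. (1960), "The equivalence of two extremum problems", *Canadian Journal of Mathematics*, 12, 363-366.

Kohl, M., Ruckdeschel, P. and Rieder, H. (2010), "Infinitesimally robust estimation in general smoothly parametrized models", *Statistical Methods and Applications*, 19, 333-354.

Krasker, W.S. (1980), "Estimation in linear regression models with disparate data points", *Econometrica*, 48, 1333-1346.

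Krasker, W.S. and Welsch, R.E. (1982), "Efficient bounded-influence regression estimation", *Journal of the American Statistical Association*, 77, 595-604.

Maronna, R.A. (1976), "Robust M-estimators of multivariate location and scatter", *Annals of Statistics*, 4, 51-67.

Müller, C. (1998), "Optimum robust testing in linear models", *Annals of Statistics*, 26, 1126-1146.

Peracchi, F. (1988), "Robust M-estimators", UCLA Department of Economics Working Paper No. 477.

Rieder, H. (1994), *Robust Asymptotic Statistics*, Springer, New York.

Rockafellar, R.T. (1970), *Convex Analysis*, Princeton University Press, Princeton.

Ruppert, D. (1985), "On the bounded-influence regression estimator of Krasker and Welsch", *Journal of the American Statistical Association*, 80, 205-208.

Stahel, W.A. (1981), Robuste Schätzungen: Infinitesimale Optimalität und Schätzungen von Kovarianzmatrizen, Ph.D. Thesis, ETH, Zürich.
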